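# Transfer in Finite-State Restless Bandits: Optimal First-Order Exploration Cost and the Price of an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Modi, Mary and Moy bounded the expected number of plays of a suboptimal arm in a restless Markov bandit that reuses historical observations. This paper determines the best possible bound up to $o(\ln n)$, where $n$ is the horizon. The arms are independent, irreducible, aperiodic finite chains that evolve in the same way whether played or not, and the best arm is unique. The source and target kernels are unknown members of a known class that satisfies a mild regularity condition. The history lengths may be chosen adaptively. The results cover every suboptimal arm whose history is informative, which is automatic when source and target are known to coincide. With a known horizon, the optimal number of plays is the expected value of a linear program that selects the delays between plays. With an unknown horizon, as in the original theorem, this value can be unattainable, even for two-state arms. We give an exact formula for the loss and a policy that attains it. A factor $e$ always suffices, and every smaller factor fails for some finite class of kernels.

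**Keywords:** Restless multi-armed bandit, transfer learning, anytime policy, asymptotic optimality, online bidding.

## 1 Introduction

A cellular network can save energy by switching off lightly loaded base stations. Modi, Mary and Moy [1] model the choice of a configuration as a restless multi-armed bandit. Each configuration is an arm whose state follows an unknown Markov chain. Since traffic repeats daily, their policy TLEEM-UCB starts from observations collected in an earlier period. Their Theorem 1 bounds the number $T_j(n)$ of plays of a suboptimal arm $j$ in $n$ slots by

$$
\mathbb E\,T_j(n)\le\Big(\frac1{\pi^j_{\min}}+\Omega_j+1\Big)\Big[\Big(\frac{4\alpha\ln(n+H_j)}{\Delta_j^2}-H_j\Big)_++O(1)\Big].\tag{1}
$$

Here $H_j$ is the history length, $\Delta_j$ the reward gap, $\pi^j_{\min}$ the least stationary probability and $\Omega_j$ the largest mean hitting time. The coefficient $\alpha$ must be tuned to the eigenvalue gaps. The policy is *anytime*, meaning that it does not use $n$.

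This paper asks for the best possible right-hand side. Bound (1) treats a historical sample as a substitute for an online one, but in a restless bandit the two differ. The history consists of consecutive transitions, while an online learner can choose how long to wait between observations. The best delays depend on what the history leaves unresolved, and hence on $H_j/\ln n$. A policy that does not know $n$ may therefore take samples that later prove to be of the wrong kind.

### 1.1 Related Work

The optimal logarithmic constant goes back to Lai and Robbins [2] for independent rewards and to Anantharam, Varaiya and Walrand [3] for rested Markov arms. For restless arms, Tekin and Liu [4], Liu, Liu and Zhao [5], and Gafni and Cohen [6] obtain logarithmic bounds using prior bounds on system parameters. These works do not use historical data. Karthik, Tan, Mukherjee and Tajer [7] study best-arm identification with bounded delays, through occupation measures of states and delays subject to flow constraints.

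For independent rewards, Shivaswamy and Joachims [8] show that a logarithmic history can make the regret bounded. Cheung and Lyu [9] allow a bounded shift between source and target. Prevost, Mathieu and Maillard [10] attain the optimal constant for Gaussian arms with an anytime policy. Prevost, Mathieu, Radji and Maillard [11] treat bounded rewards and adaptively chosen history lengths. Their bounds match when these lengths concentrate, and they leave the general lower bound open. Sentenac, Lee and Szepesvári [12] study how the horizon affects the balance between optimism and pessimism.

Several tools below are borrowed. The linear program is of Graves–Lai type [13], with flow constraints as in [7]. The pattern of estimating, planning, testing and falling back follows Lattimore and Szepesvári [14]. The change of measure follows [2, 15]. The constant $e$ and the arguments that produce it come from online bidding; see Chrobak, Kenyon, Noga and Young [16]. Whether optimal designs are nested is also central to Gaussian information acquisition [17].

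### 1.2 Contributions

Under the assumptions of Section 2, and for every suboptimal arm with an informative history, this paper proves the following.

- The optimal expected number of plays with a known horizon is $\mathbb E\,C_j(\ln n,H_j)+o(\ln n)$, where $C_j$ is the program (3). The upper and lower bounds match for adaptive history lengths, without a concentration assumption.
- For each $\rho\ge1$, the least worst-case excess of an anytime policy over $\rho$ times this value is $X_j(\rho)\ln n+o(\ln n)$, with $X_j$ given by (4). For given $\rho$, one policy attains it on all instances.
- The excess is zero for $\rho=e$. For every $\rho<e$ it is positive for some finite class of kernels. For $\rho=1$ it can be positive with unrestricted two-state arms.

The last phenomenon needs both Markov dynamics and transfer. With independent rewards, or without history, the optimal designs are nested.

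### 1.3 Paper Structure

Section 2 gives the model and the two programs. Section 3 presents the policy and the theorems. Section 4 compares them with earlier bounds, and Section 5 concludes. The proofs are in the appendices.

## 2 Methods and Problem Formulation

Table 1 collects the notation. A kernel is *primitive* if it is irreducible and aperiodic, and *positive* if all its entries are positive.

**Table 1** Main symbols.

| Symbol | Meaning |
|---|---|
| $\mathcal S$, $S$, $r$ | finite state space, its size, known reward $r:\mathcal S\to[0,1]$ |
| $\pi_P$, $\mu(P)$ | stationary law and stationary mean reward of $P$ |
| $q_P$ | stationary pair law, $q_P(s,s')=\pi_P(s)P(s,s')$ |
| $A_i$, $P_i$ | source and target kernels of arm $i$ |
| $*$, $\mu^*$, $\Delta_j$ | best arm, its mean, and the gap $\mu^*-\mu(P_j)$ |
| $\mathrm{KL}$, $\mathrm{kl}$ | relative entropy and its Bernoulli version |
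| $\lambda$ | $\ln n$ |

### 2.1 Arm and Transfer Model

There are finitely many arms. Arm $i$ is a chain on $\mathcal S$ that makes one transition with kernel $P_i$ in every slot. The chains are independent, and their initial laws do not depend on the kernels. In each slot the learner plays one arm and sees its state. A quantized energy-efficiency value can be made part of the state. We assume that the best arm is unique.

Each arm also has a source path with kernel $A_i$, started at a fixed state. In [1] such a path arises by joining regenerative cycles. The source paths are independent of one another and of the target chains.

A *source rule* reads these paths one transition at a time, in any order, and then stops. Its decisions may depend on $n$, on independent randomness and on what it has read. The learner receives the $H_i$ transitions read from each path $i$ and does not know the rule.

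**Condition 1** *The pair $(A_i,P_i)$ lies in a known set $\Theta_i$ of pairs of primitive kernels. If a pair in $\Theta_i$ has a zero entry, then mixing both kernels with the uniform kernel, with the same sufficiently small weight, gives a pair in $\Theta_i$.*

Examples are all primitive pairs with $A=P$, all primitive pairs with $|\mu(A)-\mu(P)|<\varsigma$ for a given $\varsigma>0$, and any set of positive pairs. We say that $\Theta_i$ has *no shift* if $A=P$ for all its members. The proof of (1) pools source and target samples, so it concerns this case.

A policy is *uniformly good* if, on every instance, its expected number of suboptimal plays is $o(n^a)$ for all $a>0$, uniformly over source rules.

### 2.2 Problem Formulation

For a nonnegative matrix $w$ with row sums $w(s)$, put

$$
I(w\|B)=\sum_{s,s'}w(s,s')\ln\frac{w(s,s')}{w(s)B(s,s')}\ \ge0 .
$$

Fix a suboptimal arm $j$ and write $A=A_j$, $P=P_j$. An *alternative* is a positive pair $(B,Q)\in\Theta_j$ with $\mu(Q)>\mu^*$. Let $I_B=I(q_A\|B)$, and let $J_j$ be the infimum of $I_B$ over alternatives. If there is no alternative, set $J_j=1$. The history of arm $j$ is *informative* if $J_j>0$.

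Delays take values in the compact set $\overline{\mathbb N}=\{1,2,\dots,\infty\}$, with $P^\infty(s,\cdot)=\pi_P$. Define

$$
\kappa_Q(s,d)=\mathrm{KL}\big(P^d(s,\cdot)\,\|\,Q^d(s,\cdot)\big).
$$

A *plan* is a finite measure $\eta$ on $\mathcal S\times\overline{\mathbb N}$, with mass $|\eta|$. The value $\eta(s,d)$ represents the number of plays made $d$ slots after the previous play showed $s$. The plan is *balanced* if $b_P(\eta)=0$, where

$$
b_P(\eta)(s')=\sum_d\eta(s',d)-\sum_{s,d}\eta(s,d)P^d(s,s').
$$

For example, the unit plan $\sigma_d$ that puts mass $\pi_P(s)$ on each $(s,d)$ is balanced. A balanced plan is *$(\ell,H)$-sufficient* if

$$
HI_B+\langle\eta,\kappa_Q\rangle\ge\ell\quad\text{for every alternative }(B,Q).\tag{2}
$$

We call $\ell$ the *level*. Define

$$
C_j(\ell,H)=\min\{|\eta|:\eta\text{ is }(\ell,H)\text{-sufficient}\}.\tag{3}
$$

An anytime policy passes through all levels and cannot take samples back. This leads, for $\rho\ge1$, to

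$$
X_j(\rho)=\sup_{m,\ 0<\ell_1<\dots<\ell_m}\ \min_{\eta_1\le\dots\le\eta_m}\ \max_{k\le m}\ \frac{|\eta_k|-\rho\,C_j(\ell_k,1)}{\ell_k},\tag{4}
$$

where each $\eta_k$ must be $(\ell_k,1)$-sufficient.

**Lemma 1**

(i) *Every alternative satisfies $\langle\sigma_\infty,\kappa_Q\rangle\ge2\Delta_j^2$ and $\langle\sigma_1,\kappa_Q\rangle\ge J_j^0:=2\pi^j_{\min}\Delta_j^2/\Omega_j^2$. In particular, $J_j>0$ if $\Theta_j$ has no shift.*

(ii) *Let the plans $\eta_n$ have bounded masses and satisfy $b_P(\eta_n)\to0$. Suppose that $\liminf(HI_B+\langle\eta_n,\kappa_Q\rangle)\ge\ell$ for each alternative. Then a subsequence converges weakly to an $(\ell,H)$-sufficient plan. Weak limits preserve mass and order.*

(iii) *The minima in (3) and (4) are attained. The function $C_j$ is positively homogeneous, continuous in $H$, and nondecreasing and $1/(2\Delta_j^2)$-Lipschitz in $\ell$. Moreover,*

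$$
C_j(\ell,H)\le\frac{(\ell-HJ_j)_+}{2\Delta_j^2},\qquad\text{and with no shift}\qquad C_j(\ell,H)\le\Big(\frac{\ell}{J_j}-H\Big)_+ .\tag{5}
$$

*If $J_j>0$, then $0\le X_j(\rho)\le1/(2\Delta_j^2)$.*

*Proof* See Appendix A. □

## 3 Transfer Learning with Planned Delays (TLPD)

### 3.1 Probing an Arm

A *probe* of arm $j$ is given integer quotas $\nu(s,d)$ and a different arm $a$ to play while waiting. It does nothing if all quotas are zero. Otherwise it plays $j$ once and repeats the following step until all quotas are filled. Let $s$ be the state just seen.

- If some quota $(s,d)$ is unfilled, play $a$ for $d-1$ slots, then play $j$ and record its state under $(s,d)$.
- Otherwise, play $j$ again at once and record nothing. This is a *transit* move.

Lemma 3 below shows that transit moves are rare when the quotas are nearly balanced.

### 3.2 The TLPD Policy

The policy runs in phases. A phase has an integer parameter $L$ and levels $L\le\ell_1<\dots<\ell_m\le L^2$. It ignores online data from earlier phases. Put $\delta=L^{-1/8}$ and $D=\lceil\ln^2L\rceil$. Let $W_i$ be the matrix of counts of the first $H_i'=\min(H_i,L^3)$ historical transitions of arm $i$. To *measure* an arm means to play it for $L^4+1$ consecutive slots and average the last $L^4$ rewards.

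**Algorithm 1** One phase of TLPD with parameter $\rho\ge1$.

1. **Pilot.** Obtain $\lceil L^{3/4}\rceil$ consecutive transitions of each arm by playing it. If $\Theta_i$ has no shift and the history is long enough, use its first transitions instead. Let $\hat P_i$ be the empirical kernel, with uniform rows at unvisited states. The *leader* $a$ is the arm with the largest pilot average reward.

2. **Reference.** Measure $a$, and let $x$ be the result plus $\delta$.

3. **Planning.** For each $j\ne a$, let $\mathcal A_j$ consist of the pairs $(B,Q)\in\Theta_j$ with all entries at least $L^{-5}$ and $\mu(Q)\ge x$. Define $\hat\kappa_Q$ as $\kappa_Q$ with $\hat P_j$ in place of $P$. Use only delays $d\le D$.

   Call $\eta$ *nearly balanced* if $\|b_{\hat P_j}(\eta)\|_1\le\delta|\eta|$. Say that it *covers* $\ell$ if $|\eta|\le L^3$ and
   $$I(W_j\|B)+\langle\eta,\hat\kappa_Q\rangle\ge(1+2\delta)\ell\quad\text{on }\mathcal A_j .$$
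   Let $\hat C_k$ be the least mass of a nearly balanced plan covering $\ell_k$.

   A family $0=\eta_0\le\eta_1\le\dots\le\eta_m$ is *admissible* if its increments are nearly balanced and $\eta_k$ covers $\ell_k$ for $k\ge1$. If none exists, go to step 5. Otherwise choose one minimizing $\max_k(|\eta_k|-\rho\hat C_k)/\ell_k$, and reset $\eta_k$ to zero wherever $\hat C_k=0$.

4. **Stages.** For $k=1,\dots,m$, probe each $j\ne a$ so that its total number of records under $(s,d)$ becomes $\lceil\eta_k(s,d)\rceil$. With $\hat p_{s,d}$ the empirical law of these records, put
   $$Z_{j,k}(B,Q)=I(W_j\|B)+\sum_{s,d}\lceil\eta_k(s,d)\rceil\,\mathrm{KL}\big(\hat p_{s,d}\,\|\,Q^d(s,\cdot)\big).$$
   If $Z_{j,k}\ge(1+\delta)\ell_k$ on $\mathcal A_j$ for all $j\ne a$, *exploit* $a$ by playing it up to slot $\lfloor e^{\ell_k}\rfloor$. Otherwise go to step 5.

5. **Fallback.** Measure every arm and exploit the one with the largest result until the phase ends.

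The reset in step 3 affects an initial segment of the family. It preserves admissibility because a sum of nearly balanced plans is nearly balanced.

*Known horizon.* Run one phase over slots $1,\dots,n$, with $L=\lceil\sqrt\lambda\rceil$ and the single level $\lambda$.

*Anytime version.* Draw $U$ uniformly from $[0,1]$ and put $L_p=\lceil\exp(2^{p+U})\rceil$ for $p\ge0$, so that $L_{p+1}\le L_p^2$. Play arbitrarily up to slot $e^{L_0}$. Phase $p$ occupies the slots in $(e^{L_p},e^{L_{p+1}}]$ and is cut off when they end. It uses $L=L_p$ and the levels $\ell_k=\min\{L(1+\delta)^k,L^2\}$, up to the first that equals $L^2$.

### 3.3 Convergence Analysis of TLPD

In Theorems 1 and 2 the instance is fixed, and all asymptotic terms are uniform over source rules.

**Theorem 1** *In the model of Section 2.1, under Condition 1, both versions of TLPD make $O(\ln n)$ suboptimal plays in expectation. Let $j$ be a suboptimal arm with $J_j>0$.*

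(a) *With a known horizon, $\mathbb E\,T_j(n)\le\mathbb E\,C_j(\ln n,H_j)+o(\ln n)$.*

(b) *The anytime version with parameter $\rho$ satisfies*
$$\mathbb E\,T_j(n)\le\rho\,\mathbb E\,C_j(\ln n,H_j)+X_j(\rho)\ln n+o(\ln n).$$

(c) *Suppose that $\Theta_j$ has no shift, and fix $h>1/J_j$. For both versions, $\mathbb E\,T_j(n)=O(1)$ whenever $H_j\ge h\ln n$ almost surely.*

*Proof* See Appendix B. □

The next theorem shows that (a) and (b) are optimal.

**Theorem 2** *In the same model, let $j$ be a suboptimal arm with $J_j>0$.*

(a) *Every uniformly good policy, even one that knows $n$, satisfies*
$$\mathbb E\,T_j(n)\ge\mathbb E\,C_j(\ln n,H_j)-o(\ln n).$$

(b) *Every uniformly good anytime policy satisfies, for every $\rho\ge1$,*
$$\limsup_{n\to\infty}\ \sup_{H}\ \frac{\mathbb E\,T_j(n)-\rho\,C_j(\ln n,H)}{\ln n}\ge X_j(\rho),$$
*where all arms have the deterministic history length $H$.*

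*Proof* See Appendix C. □

Thus a uniformly good anytime policy can stay within a factor $\rho$ of the known-horizon optimum, to first order and for all histories, exactly when $X_j(\rho)=0$.

**Theorem 3**

(a) *Whenever $J_j>0$, we have $X_j(e)=0$.*

(b) *For every $\rho\in[1,e)$ there is a two-armed instance, with a finite class of positive kernels and no shift, whose suboptimal arm has $X_j(\rho)>0$.*

(c) *Let $\mathcal S=\{0,1\}$ and $r(s)=s$, and let $\Theta_j$ consist of all primitive pairs with $A=P$. If the suboptimal arm $j$ has $P_j(0,1)=P_j(1,0)<1/2$, then $X_j(1)>0$.*

*Proof* See Appendix D. □

### 3.4 Complexity and Scalability Issues

Step 3 solves linear programs with one information constraint for each level and each member of $\mathcal A_j$. These programs are finite for a finite class and semi-infinite otherwise. No efficient algorithm is claimed in the second case. The phase parameters are chosen to simplify the proofs and are not tuned for short horizons.

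## 4 Results and Discussion

### 4.1 Comparison with TLEEM-UCB

For $J_j>0$, Theorems 1(b) and 3(a) and inequality (5) give the anytime bound

$$
\mathbb E\,T_j(n)\le e\,\mathbb E\,C_j(\ln n,H_j)+o(\ln n)\le\frac{e\,\mathbb E(\ln n-H_jJ_j)_+}{2\Delta_j^2}+o(\ln n).\tag{6}
$$

The coefficient $e/(2\Delta_j^2)$ contains no hitting time or eigenvalue gap. The policy needs no bound on these quantities, and the multiplicative symmetrization hypothesis of [1] is not used.

For a direct comparison, take two states with $r(s)=s$ and no shift. Give TLPD the information used to tune TLEEM-UCB, by restricting the class to kernels with eigenvalue gap at least $\varepsilon\le1$. The appendix of [1] then requires $\alpha\ge84/\varepsilon$, so the leading term of (1) is at least

$$4\big(336\ln n/(\varepsilon\Delta_j^2)-H_j\big)_+ .$$

For an alternative $Q$ with eigenvalue gap $v$, put $u=\pi_P(0)Q(0,1)$ and $u'=\pi_P(1)Q(1,0)$. Then $u-u'\ge v\Delta_j$ and $u+u'\le v$. Since $q_P(0,1)=q_P(1,0)$, the Hellinger lower bound on relative entropy gives

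$$I(q_P\|Q)\ge\tfrac12\big(\sqrt u-\sqrt{u'}\big)^2\ge v\Delta_j^2/4 .$$

Hence $J_j\ge\varepsilon\Delta_j^2/4$. By (5), the leading term for TLPD is at most $e\,(4\ln n/(\varepsilon\Delta_j^2)-H_j)_+$. At every history length this is at most the leading term of (1), and it is strictly smaller whenever the latter is positive.

### 4.2 Comparison with Independent Rewards

If all kernels in $\Theta_j$ have identical rows, then $\kappa_Q$ is constant. Multiples of $\sigma_1$ are optimal at every level, so $X_j(1)=0$. This is consistent with the anytime result of [10].

For a mean shift below $\varsigma$, the proof of Lemma 1(i) applied to $A_j$ shows that $J_j>0$ when $\mu(A_j)<\mu^*-\varsigma$. This is the regime in which [11] gains from transfer. In that regime and in the present finite-state model, Theorems 1(a) and 2(a) close the gap for random history lengths.

Bound (1) and the bounds of [10, 11] have leading terms of the form $c\,(\ln n-c'H_j)_+$. The optimum for restless arms need not have this form. If it did, then $c'=J_j$, and scaling an optimal $(1,0)$-sufficient plan by $(\ell-J_j)_+$ would give nested optimal plans. Theorem 3(c) rules this out.

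### 4.3 Limitations

The remainders here are asymptotic, while [1] states an explicit one. The choice of delays relies on independent arms that keep their kernel when not played. The factor $e$ is proved sharp over the family of all classes. For the unrestricted class without shift, the best universal factor is only shown to lie in $(1,e]$.

## 5 Conclusion

For finite-state restless arms with informative histories, the first-order cost of exploration after transfer is the value of a linear program over delays. An anytime policy must use nested solutions of this program. The resulting loss is given by (4), and in the worst case over classes it is exactly a factor $e$. The sharp factor for unrestricted kernels and an efficient planning step remain open.

## Appendix A: Proof of Lemma 1

(i) The total variation distance between $\pi_P$ and $\pi_Q$ is at least $\Delta_j$, so Pinsker's inequality gives the first claim. For the second, let $g$ solve $g-Pg=r-\mu(P)$. The difference $g(s)-g(s')$ is the expected sum of $r-\mu(P)$ from $s$ until $s'$ is hit, so it is at most $\Omega_j$. Since $\mu(Q)-\mu(P)=\pi_Q(Q-P)g$, some row of $Q$ is at total variation distance at least $\Delta_j/\Omega_j$ from the corresponding row of $P$. Apply Pinsker's inequality to that row.

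(ii) The space $\mathcal S\times\overline{\mathbb N}$ is compact. The functions $1$, $P^d(s,s')$ and $\kappa_Q(s,d)$ are continuous on it, because $P$ is primitive and $Q$ is positive. Mass, balance and each constraint therefore pass to a weak limit. A limit of nonnegative differences is nonnegative, so order is preserved.

(iii) Homogeneity and monotonicity follow from (2), and attainment follows from (ii). Adding $t\sigma_\infty$ raises the left side of (2) by at least $2t\Delta_j^2$. This gives the Lipschitz property, the first bound in (5) and the upper bound on $X_j$. With no shift, $\langle\sigma_1,\kappa_Q\rangle=I_B$, which gives the second bound in (5). The single level $\ell=J_j$ gives $X_j\ge0$.

Lower semicontinuity in $H$ follows from (ii). For $H'<H$, an $(\ell,H)$-sufficient plan is $(\ell H'/H,H')$-sufficient. With the Lipschitz property and monotonicity in $H$, this gives upper semicontinuity. □

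## Appendix B: Proof of Theorem 1

### B.1 Two Lemmas

The first lemma is standard.

**Lemma 2** *Let $W$ count $H\ge1$ transitions of a chain with primitive kernel $P$ and any initial state.*

(i) *$\mathbb E\,e^{I(W\|P)}\le(H+1)^{S^2}$. If $\hat p$ is the empirical law of $\nu$ independent draws from a law $p$ on $\mathcal S$, then $\mathbb E\,e^{\nu\mathrm{KL}(\hat p\|p)}\le(\nu+1)^S$.*

(ii) *There are $c,c'>0$, depending only on $P$, such that $\mathbb P(\|W/H-q_P\|_1\ge y)\le c'e^{-cHy^2}$ for all $y>0$.*

*Proof* A path with counts $w$ has probability $e^{-I(w\|P)}$ times its probability under the kernel $w(s,s')/w(s)$. Hence $\mathbb P(W=w)\le e^{-I(w\|P)}$. Summing over the at most $(H+1)^{S^2}$ values of $w$ proves the first part of (i), and the second part is identical.

For (ii), the Poisson equation writes each entry of $W-Hq_P$ as a martingale with bounded increments plus a bounded term. Apply the Azuma–Hoeffding inequality, as in [18]. □

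**Lemma 3** *Consider a probe with quotas $\nu$ of total $N$, on an arm with kernel $P$ and largest mean hitting time $\Omega$. Given the past, the expected number of transit moves is at most*

$$\Omega\min\Big\{N,\ \|b_P(\nu)\|_1+2+S\sqrt{(1+\Omega)N}\Big\}.$$

*Proof* Assume $N>0$, and let $u(s)$ count the transit moves from $s$. Each run of transit moves ends on hitting a state with an unfilled quota. There are at most $N$ runs, so $\mathbb E|u|\le\Omega N$.

The number of departures from $s'$ is $\sum_d\nu(s',d)+u(s')$. The number of arrivals is

$$\sum_{s,d}\nu(s,d)P^d(s,s')+(uP)(s')+\chi(s'),$$

where $\chi(s')$ is a stopped martingale with increments bounded by one. Thus $\mathbb E|\chi(s')|\le\sqrt{(1+\Omega)N}$. Departures and arrivals differ only at the two ends of the walk, so

$$\|u-uP\|_1\le\|b_P(\nu)\|_1+2+\|\chi\|_1 .$$

Let $s_0$ be the origin of the last recorded move. It had an unfilled quota throughout, so $u(s_0)=0$. Let $\tau(s)$ be the mean hitting time of $s_0$ from $s$, with $\tau(s_0)=0$. Then $\tau-P\tau=1$ off $s_0$, and pathwise

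$$|u|=u\cdot(\tau-P\tau)=(u-uP)\cdot\tau\le\Omega\|u-uP\|_1 .$$

Taking expectations completes the proof. □

### B.2 Analysis of One Phase

Let $L\to\infty$. Constants may depend on the instance, the classes and $\rho$. All estimates are uniform in the level and the source rule. The symbol $\tilde O$ hides powers of $\ln L$, and *negligible* means $O(e^{-L^c})$ for some $c>0$. The number of levels is $m=\tilde O(L^{1/8})$. We let interrupted pilots, probes and measurements run to completion, which only increases the counts.

Condition on the data available at the planning step. By the Markov property and the independence of the arms, each record under $(s,d)$ is a fresh draw from $P_j^d(s,\cdot)$. The records can therefore be read from independent i.i.d. lists, one for each $(j,s,d)$. These lists define $Z_{j,k}$ even if stage $k$ is not reached.

**Step 1: exploitation of a wrong arm.** By Lemma 2(ii), all measurements have error below $\delta$, except with probability $O(e^{-cL^{15/4}})$. This is negligible even after multiplication by $e^{L^2}$, which bounds the length of the phase. When the measurements are accurate, the fallback selects the best arm.

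Suppose that they are accurate and $a\ne*$. Let $(B,Q)=(A_*,P_*)$ if this pair is positive. Otherwise mix it with the uniform kernel with weight $SL^{-5}$. By Condition 1 and the continuity of $\mu$ at $P_*$, we have $(B,Q)\in\mathcal A_*$ for large $L$. Also $B\ge(1-SL^{-5})A_*$ and $Q^d\ge(1-SL^{-5})^dP_*^d$, so

$$Z_{*,k}(B,Q)\le Z_{*,k}(A_*,P_*)+O(DL^{-2}).$$

Apply Lemma 2(i) first to the records and then to the history, summing over the possible values of $H_*'\le L^3$. With $Z_{*,k}=0$ when no plan is made for arm $*$, this gives

$$\mathbb E\,e^{Z_{*,k}(A_*,P_*)}\le(L^3+2)^{S^2(D+1)+1}=e^{O(\ln^3L)} .$$

By Markov's inequality, an accurately measured wrong leader passes stage $k$ with probability at most $e^{-(1+\delta)\ell_k+O(\ln^3L)}$. It is then exploited for at most $e^{\ell_k}$ slots in that stage. Since $\delta\ell_k\ge L^{7/8}$, the total expected exploitation of wrong arms is negligible.

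By Lemma 3, the slots outside exploitation have conditional expected number $O(L^4)$ given the planning data.

**Step 2: accurate estimates.** Let $\mathcal R$ be the event that:

- every pilot pair frequency is within $L^{-1/4}$ of $q_{P_i}$ in $\|\cdot\|_1$;
- the leader's measurement has error below $\delta$;
- $\|W_i-H_i'q_{A_i}\|_1\le L^{-1/4}(H_i'+L)$ for all $i$.

By Lemma 2(ii) and a union bound over the values of $H_i'$, the probability of $\mathcal R^c$ is negligible. Since $\mathcal R$ is determined by the planning data, Step 1 shows that $\mathcal R^c$ contributes a negligible expected number of suboptimal plays.

From now on we work on $\mathcal R$. There $a=*$ and $\mu^*<x<\mu^*+2\delta$. Hence $\mathcal A_j$ consists of alternatives, and each fixed alternative belongs to it for large $L$.

For $d\le D$, the rows of $\hat P_j^d$ and $P^d$ differ by $\tilde O(L^{-1/4})$. On $\mathcal A_j$, all entries of $B$ and $Q^d$ are at least $L^{-5}$. The function $t\ln t$ has modulus of continuity $O(y\ln(1/y))$ on $[0,1]$. Therefore, uniformly on $\mathcal A_j$ and for delays at most $D$,

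$$
|\hat\kappa_Q-\kappa_Q|=o(\delta),\qquad\|b_{\hat P_j}(\eta)-b_P(\eta)\|_1=o(\delta)|\eta|,\tag{7}
$$

$$
|I(W_j\|B)-H_j'I_B|=o(H_j'+L).\tag{8}
$$

**Step 3: the fallback is rare.** This step applies to every suboptimal arm, whether or not $J_j>0$. By Lemma 1(i) and (7), the family $2\ell_k\sigma_1/J_j^0$ is admissible. Hence $\hat C_k=O(\ell_k)$, and the chosen plans satisfy $|\eta_k|=O(\ell_k)$.

Let $V_k(s,d,s')$ count the records of $s'$ under $(s,d)$ by stage $k$. By Hoeffding's inequality, all these counts are within $\ell_k^{3/4}$ of their means, except with negligible probability. Nonnegativity of $\mathrm{KL}(\hat p_{s,d}\|P^d(s,\cdot))$ then gives

$$
Z_{j,k}(B,Q)-I(W_j\|B)\ge\sum V_k(s,d,s')\ln\frac{P^d(s,s')}{Q^d(s,s')}\ge\langle\eta_k,\kappa_Q\rangle-\tilde O(\ell_k^{3/4}).
$$

The sum is over $P^d(s,s')>0$, where the logarithm is $O(D+\ln L)$ in absolute value. Since $\eta_k$ covers $\ell_k$, (7) yields $Z_{j,k}\ge(1+2\delta)\ell_k-o(\delta\ell_k)$. Thus all tests are passed, except with negligible probability. The expected cost of the fallback is negligible.

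**Step 4: the mass of the chosen plans.** Now assume $J_j>0$. If $H_j'<H_j$, then $H_j'J_j\ge L^2$ for large $L$, and every balanced plan is sufficient for either length. So the two lengths give the same sufficient plans at all levels of the phase. Since $I_B\ge J_j$, (8) becomes

$$I(W_j\|B)=(1+o(1))H_j'I_B+o(L).\tag{9}$$

*Claim.* Let $\xi_1\le\dots\le\xi_m$ be $(\ell_k,H_j)$-sufficient plans with $|\xi_k|=O(\ell_k)$. Then there is an admissible family with masses at most $|\xi_k|+o(\ell_k)$.

Fix $\zeta>0$. Obtain $\xi_k'$ from $\xi_k$ by moving all mass at delays above $D$ to delay $D$, and consider the family $\xi_k'+\zeta\ell_k\sigma_1$. Its increments are nearly balanced by (7), because $P^d$ converges geometrically and $D\ge\ln^2L$. It remains to check the covering inequality.

If $I(q_P\|Q)\ge2/\zeta$, the added term alone contributes $(2-o(1))\ell_k$.

Otherwise $\sum q_P\ln(1/Q)\le2/\zeta+\ln S$. Then $Q\ge\vartheta P$ entrywise, for some $\vartheta>0$ depending only on $P$ and $\zeta$. A power of $P$ is positive, so the entries of the same power of $Q$, and of all higher powers, are uniformly bounded below. By Doeblin's condition, $\kappa_Q(s,d)\to\kappa_Q(s,\infty)$ uniformly over these $Q$. Truncation therefore loses only $o(\ell_k)$. By (2), (7), (9) and Lemma 1(i), the left side of the covering inequality is at least $(1+\zeta J_j^0-o(1))\ell_k$.

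In both cases it exceeds $(1+2\delta)\ell_k$ for large $L$. As $\zeta$ is arbitrary, the claim follows.

Next we show that

$$\hat C_k=C_j(\ell_k,H_j)+o(\ell_k).\tag{10}$$

The upper bound is the claim for one level. Suppose that $\hat C_k\le C_j(\ell_k,H_j')-\epsilon\ell_k$ along a sequence with $L\to\infty$, for a fixed $\epsilon>0$. By (5), $H_j'/\ell_k<1/J_j$, so we may assume that this ratio tends to some $h$. By (7) and (8), the plans attaining $\hat C_k$, divided by $\ell_k$, satisfy Lemma 1(ii) for $(1,h)$. Hence $\liminf\hat C_k/\ell_k\ge C_j(1,h)$. This contradicts the continuity of $C_j(1,\cdot)$ and proves (10).

By (4) and scaling, there are nested sufficient plans with $|\xi_k|\le\rho C_j(\ell_k,H_j)+X_j(\rho)\ell_k$. For $H_j=0$, take multiples of one optimal plan. The claim, (10) and the minimization in the planning step now give

$$|\eta_k|\le\rho\,C_j(\ell_k,H_j)+(X_j(\rho)+o(1))\ell_k\quad\text{for all }k.\tag{11}$$

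With a single level, $|\eta_1|=\hat C_1$.

**Step 5: the cost of the probes.** By (7), the quotas added at stage $i$ have $\|b_P\|_1$ at most $2\delta|\eta_i-\eta_{i-1}|+2SD$. Lemma 3 and the Cauchy–Schwarz inequality bound the expected number of transit moves through stage $k$ by

$$O\big(\delta\ell_k+mD+\sqrt{m\ell_k}\big)=o(\ell_k).$$

Rounding and the initial plays of the probes add at most $SD+m$, and the pilot adds $O(L^{3/4})$. So on $\mathcal R$, the conditional expected number of plays of $j$ through stage $k$ is at most $|\eta_k|+o(\ell_k)$, apart from the negligible contributions in Steps 1 and 3. For every suboptimal arm this is $O(\ell_k)$.

### B.3 Conclusion of the Proof

Part (a) follows from Step 5 and (10).

For (b), condition on $U$. The phase containing slot $n$ has $\sqrt\lambda\le L<\lambda$. Only stages up to the first level $\bar\ell\ge\lambda$ affect the first $n$ slots, and $\bar\ell\le(1+\delta)\lambda$. Phases with parameter below a fixed constant contribute $O(1)$ in total. The other earlier phases contribute $O(\sum L_p^2)=O(L)$. By (11) and Lemma 1(iii),

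$$\mathbb E[T_j(n)\mid U]\le\rho\,\mathbb E\,C_j(\lambda,H_j)+X_j(\rho)\lambda+o(\lambda)+O(L),$$

uniformly in $U$. The largest number $\exp(2^{p+U})$ below $\lambda$ has the law of $\lambda^{2^{-V}}$, with $V$ uniform on $(0,1]$. Thus $\mathbb E\,L\le1+\mathbb E\,\lambda^{2^{-V}}=o(\lambda)$ by bounded convergence. This proves (b). Using only $|\eta_k|=O(\ell_k)$ gives the $O(\ln n)$ bound for all suboptimal arms.

For (c), consider a phase with large $L$ that starts by slot $n$. The history of $j$ is long enough to serve as its pilot. On $\mathcal R$, (9) shows that the zero plan covers every level at most $(1+\delta)\lambda$, so $j$ is not probed by slot $n$. Its expected number of plays in this phase, up to slot $n$, is therefore negligible. These contributions are summable over phases. □

## Appendix C: Proof of Theorem 2

Let $N_n(s,d)$ count the plays of $j$ up to slot $n$ whose preceding play of $j$ was $d$ slots earlier and showed $s$. Then $|N_n|\le T_j(n)$.

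**Lemma 4** *Fix a uniformly good policy, a number $h\ge0$, and a sequence of horizons $n\to\infty$ with source rules. Let $\mathcal B_n$ be events determined by the histories, with probabilities bounded away from zero, on which $H_j\le h\lambda$. Then $\eta_n=\mathbb E[N_n\mid\mathcal B_n]/\lambda$ satisfies $b_P(\eta_n)\to0$ and*

$$\liminf\big(hI_B+\langle\eta_n,\kappa_Q\rangle\big)\ge1\quad\text{for every alternative.}$$

*Proof* Given the observed past, a play counted under $(s,d)$ has law $P^d(s,\cdot)$. Arrivals and departures differ only at the first and last plays. Hence $\|b_P(\eta_n)\|_1\le2/\lambda$.

Fix an alternative and $\zeta>0$. Let $\mathbb P'$ be the law of the observations when $(A,P)$ is replaced by $(B,Q)$, which makes $j$ the best arm. The factors due to the source rule cancel in the likelihood ratio of the histories. Its logarithm is therefore the sum of $\ln(A/B)$ over the $H_j$ transitions.

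By the ergodic theorem, with probability tending to one, all such partial sums up to $h\lambda$ are at most $(hI_B+\zeta)\lambda$. Let $\mathcal B_n'$ be the part of $\mathcal B_n$ on which the sum at $H_j$ obeys this bound. Then $\mathbb P(\mathcal B_n')/\mathbb P(\mathcal B_n)\to1$.

Put $\mathbb P_1=\mathbb P(\cdot\mid\mathcal B_n')$. Let $\mathbb P_2$ have the same law of histories, but target kernel $Q$ for arm $j$. Then

$$\mathbb P_2\le n^{hI_B+\zeta}\,\mathbb P'/\mathbb P(\mathcal B_n').$$

For $F=\{T_j(n)\le n/2\}$, uniform goodness and Markov's inequality give $\mathbb P_1(F)\to1$ and $\mathbb P_2(F)\le n^{hI_B+\zeta-1+o(1)}$. By data processing,

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\ge\mathbb P_1(F)\ln\frac1{\mathbb P_2(F)}-\ln2\ge(1-hI_B-\zeta-o(1))\lambda .$$

By the chain rule, the left side is at most $\langle\mathbb E[N_n\mid\mathcal B_n'],\kappa_Q\rangle+\ln(1/\min Q)$. The last term accounts for the first play of $j$. Finally, $\mathbb E[N_n\mid\mathcal B_n']\le(1+o(1))\lambda\eta_n$. Let $\zeta\to0$. □

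*Part (a).* Take any sequence of horizons and source rules, and fix $\epsilon>0$. Consider the events

$$\{(k-1)\epsilon\lambda<H_j\le k\epsilon\lambda\},\qquad 0\le k\le\lceil1/(\epsilon J_j)\rceil .$$

Outside them, $C_j(\lambda,H_j)=0$. Pass to a subsequence on which their probabilities converge. Events with limiting probability zero contribute $o(\lambda)$ to $\mathbb E\,C_j(\lambda,H_j)$. On each other event, Lemmas 4 and 1(ii) show that the conditional mean of $T_j(n)$ is at least $(C_j(1,k\epsilon)-o(1))\lambda$. The function $C_j(1,\cdot)$ is uniformly continuous, so summing and letting $\epsilon\to0$ proves (a).

*Part (b).* Fix $\ell_1<\dots<\ell_m$, let $H\to\infty$ and put $n_k=\lceil e^{\ell_kH}\rceil$. Because the policy is anytime, the plans $\mathbb E\,N_{n_k}/H$ increase with $k$. If their masses are unbounded, the left side of (b) is infinite. Otherwise, apply Lemma 4 with $h=1/\ell_k$ and $\mathcal B_n$ the whole space. By Lemma 1(ii), along a subsequence these plans converge to nested $(\ell_k,1)$-sufficient plans $\eta_k$. The left side of (b) is then at least $\max_k(|\eta_k|-\rho C_j(\ell_k,1))/\ell_k$. Take the supremum over the levels. □

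## Appendix D: Proof of Theorem 3

### D.1 Part (a)

This is the averaged form of randomized geometric bidding [16]. Fix levels $\ell_1<\dots<\ell_m$ and put $c_k=C_j(\ell_k,1)$. For $y>0$, let $\xi(y)$ be a fixed optimal plan for the largest $k$ with $c_k\le y$, or zero if there is no such $k$. Define

$$\eta_k=\int_0^{ec_k}\xi(y)\,\frac{dy}{y}.$$

These plans are balanced and nested. Since $|\xi(y)|\le y$, we have $|\eta_k|\le ec_k$. If $c_k=0$, the zero plan is sufficient. If $c_k>0$, then $dy/y$ has mass one on $[c_k,ec_k]$, and there every $\xi(y)$ is $(\ell_k,1)$-sufficient. So $\eta_k$ is sufficient. Hence $X_j(e)\le0$, and Lemma 1(iii) gives equality. □

### D.2 Part (b)

We first encode online bidding in a finite program, and then realize that program with Markov chains.

**A finite program.** Choose an integer $m$ and a rational $\omega\in(0,1)$ such that

$$\rho':=\frac{\rho}{1-\omega}<\frac{e\ln(m+1)}{2+\ln m}.\tag{12}$$

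Put $\ell_k=1+\omega+\dots+\omega^k$ for $0\le k\le m$. For $1\le i,k\le m$, define

$$a_{k0}=\ell_{k-1},\qquad a_{ki}=\frac{G\omega^k}{i+1}\,\mathbf 1\{i\ge k\},$$

where the integer $G$ is so large that $a_{k0}\le a_{km}$ for all $k$. Call $y\in\mathbb R_+^{m+1}$ *feasible at level $\ell$* if $a_{k0}+\sum_{i=0}^ma_{ki}y_i\ge\ell$ for all rows $k$.

The vector with mass $(k+1)/(G(1-\omega))$ on column $k$ is feasible at level $\ell_k$. Indeed, a row $k'\le k$ has value $\ell_{k'-1}+\omega^{k'}/(1-\omega)\ge\ell_k$, and a row $k'>k$ has value $\ell_{k'-1}\ge\ell_k$.

We show that there are no nested vectors $y^1\le\dots\le y^m$, feasible at the respective levels, with

$$M_k:=G|y^k|\le\rho'(k+1)\quad\text{for all }k.\tag{13}$$

Suppose that there are. We may move all mass from column $0$ to column $m$. Put $y^0=0$, $M_0=0$ and $v(u,i)=G(y_i^u-y_i^{u-1})/(i+1)\ge0$. Row $k$ at level $\ell_k$ says that

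$$\sum_{(u,i):\,u\le k\le i}v(u,i)\ge1 .$$

Multiply by $\ln\frac{k+1}k$, sum over $k$ and use $\ln t\le t/e$:

$$
\ln(m+1)\le\sum_{u\le i}v(u,i)\ln\frac{i+1}u\le\frac1e\sum_{u=1}^m\frac{M_u-M_{u-1}}u
=\frac1e\Big(\frac{M_m}m+\sum_{u=1}^{m-1}\frac{M_u}{u(u+1)}\Big)\le\frac{\rho'}e(2+\ln m).
$$

This contradicts (12).

**Realization.** Let

$$f(t)=\mathrm{kl}\Big(\frac{1-e^{-t}}2,\frac{1-e^{-2t}}2\Big).$$

This function is positive and continuous on $(0,\infty)$ and tends to zero at both ends. Let $t^*$ be a maximizer. Choose an integer $c\ge1$ such that all $ca_{ki}$ are integers, and let $R$ be a large integer.

The state is a vector of independently evolving bits. One bit is the reward and is drawn afresh in each slot. For each $i\in\{0,\dots,m\}$ there are $\max_kca_{ki}$ further bits *of scale $i$*. Each of these is a symmetric two-state chain. Define the following kernels.

- Under $P$, the reward has mean $1/2$, and the bits of scale $i$ have second eigenvalue $\exp(-t^*/R^i)$.
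- The kernel $P_*$ is the same, except that the reward has mean $1/2+1/R$.
- Under $Q_k$, the reward has mean $1/2+2/R$. For each $i$, the eigenvalue of exactly $ca_{ki}$ bits of scale $i$ is squared.

All these kernels are positive. Take them as the class of both arms, with no shift, and consider the instance $(P_*,P)$. The alternatives for the second arm are $Q_1,\dots,Q_m$, and

$$\kappa_{Q_k}(s,d)=c\sum_{i=0}^ma_{ki}f(t^*d/R^i)+\mathrm{kl}\big(\tfrac12,\tfrac12+\tfrac2R\big).$$

This does not depend on $s$, and its value at $d=1$ is $I_{Q_k}$.

Put $\Gamma=cf(t^*)$. Since $\kappa_{Q_k}(s,R^i)\ge\Gamma a_{ki}$, a multiple of $\sigma_{R^k}$ shows that

$$C_j(\Gamma\ell_k,1)\le\frac{k+1}{G(1-\omega)} .$$

Conversely, assign each delay $d$ to an index $i(d)\in\{0,\dots,m\}$ nearest to $\log_Rd$, with $i(\infty)=m$. For every other $i$, the ratio $d/R^i$ lies outside $(R^{-1/2},R^{1/2})$. Thus, as $R\to\infty$,

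$$\kappa_{Q_k}(s,d)\le\Gamma a_{k,i(d)}+o(1)\ \text{ uniformly in }d,\qquad I_{Q_k}\to\Gamma a_{k0}.$$

Suppose that $X_j(\rho)=0$ for all large $R$. Then there are nested $(\Gamma\ell_k,1)$-sufficient plans with masses at most $\rho'(k+1)/G$. Group their mass according to $i(d)$ and take a convergent subsequence as $R\to\infty$. The limits are nested feasible vectors that satisfy (13), which is impossible. □

### D.3 Part (c)

Write a positive two-state kernel as $Q_{z,\theta}$, where $z$ is its mean and $\theta\in(-1,1)$ its second eigenvalue. Then

$$Q_{z,\theta}^d(s,\cdot)=\theta^d\delta_s+(1-\theta^d)(1-z,z),$$

where $\delta_s$ is the point mass at $s$. We have $P=Q_{1/2,\theta_0}$ with $0<\theta_0<1$, and $1/2<\mu^*<1$. Put

$$I(z,\theta)=I(q_P\|Q_{z,\theta}),\qquad I_0=I(\mu^*,\theta_0),\qquad\kappa_0=\mathrm{kl}(1/2,\mu^*).$$

By continuity, (2) also holds for positive kernels with $z=\mu^*$.

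The function $I(\mu^*,\cdot)$ is convex. With $v=1-\theta_0$, its derivative at $\theta_0$ is

$$-\frac{\mu^*-1/2}2\Big(\frac1{1-\mu^*v}-\frac1{1-(1-\mu^*)v}\Big)<0 .$$

So $I(\mu^*,\theta)\ge I_0$ for $\theta\le\theta_0$, while $I_1:=I(\mu^*,\theta')<I_0$ for some $\theta'\in(\theta_0,1)$.

**Finite delays have a cost.** Let $w(\eta)=\sum\eta(s,d)\theta_0^d$, with $\theta_0^\infty=0$. This functional is monotone and weakly continuous. For $Q=Q_{\mu^*,\theta_0}$, joint convexity of relative entropy gives $\kappa_Q(s,d)\le(1-\theta_0^d)\kappa_0$. Hence every $(\ell,1)$-sufficient plan satisfies

$$|\eta|\ge(\ell-I_0)/\kappa_0+w(\eta).\tag{14}$$

**At some high levels this cost is almost avoided.** We claim that for every $\epsilon>0$ there are arbitrarily large $\ell$ with

$$C_j(\ell,1)\le(\ell-I_0+\epsilon)/\kappa_0 .\tag{15}$$

By compactness and lower semicontinuity, there are $z_1>\mu^*$ and $\theta_2\in(\theta_0,1)$ such that $I(z,\theta)\ge I_0-\epsilon/2$ whenever $\mu^*\le z\le z_1$ and $\theta\le\theta_2$.

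For even $d$, let $\xi_d$ be the balanced unit plan that uses delay $d$ after state $1$ and delay $\infty$ after state $0$. Its mass $p$ at state $1$ is at least $1/2$. For an alternative $Q=Q_{z,\theta}$,

$$\langle\xi_d,\kappa_Q\rangle=(1-p)\,\mathrm{kl}\big(\tfrac12,z\big)+p\,\mathrm{kl}\Big(\frac{1+\theta_0^d}2,\ z+(1-z)\theta^d\Big).$$

The last argument exceeds $\mu^*$ by at least $\max\{z-\mu^*,(1-\mu^*)\theta^d\}$. Bound $\mathrm{kl}$ below by its tangent at $\mu^*$ in the second argument. For large even $d$ this gives

$$\langle\xi_d,\kappa_Q\rangle\ge\kappa_0-c_1\theta_0^d+c_2\max\{z-\mu^*,\theta^d\},$$

with $c_1,c_2>0$ independent of $d$ and $Q$.

Fix $\theta_1\in(\theta_0,\theta_2)$, and put $N=\theta_1^{-d}$ and $\ell=N\kappa_0+I_0-\epsilon$. As $d\to\infty$, we have $N\theta_0^d\to0$. If $z>z_1$ or $\theta>\theta_2$, then $N\max\{z-\mu^*,\theta^d\}\to\infty$ uniformly. In the remaining case $I(z,\theta)\ge I_0-\epsilon/2$. So $N\xi_d$ is $(\ell,1)$-sufficient for large even $d$, which proves (15).

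**Two incompatible levels.** Choose $\ell_1$ satisfying (15) with $\epsilon<I_0-I_1$. A sufficient plan with $w=0$ uses only infinite delays. Testing it against $Q_{\mu^*,\theta'}$ shows that its mass is at least $(\ell_1-I_1)/\kappa_0>C_j(\ell_1,1)$. By Lemma 1(ii), there is therefore $w_0>0$ such that every $(\ell_1,1)$-sufficient plan has either $w\ge w_0$ or mass at least $C_j(\ell_1,1)+w_0$.

Now choose $\ell_2>\ell_1$ satisfying (15) with $\epsilon=\kappa_0w_0/2$. Let $\eta_1\le\eta_2$ be sufficient at these two levels. Either $|\eta_1|\ge C_j(\ell_1,1)+w_0$, or $w(\eta_2)\ge w(\eta_1)\ge w_0$. In the second case, (14) and (15) give $|\eta_2|\ge C_j(\ell_2,1)+w_0/2$. Hence $X_j(1)\ge w_0/(2\ell_2)>0$. The same two levels give $X_j(\rho)>0$ for $\rho$ slightly above one. □
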